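# GRA – exact LTS estimate in time $n^{(1/4+o(1))p}$ for a random design and arbitrary responses

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an algorithm which computes the exact Least Trimmed Squares (LTS) estimate in $p^{O(p)}n^{p/4}$ operations, whereas the known bounds are about $n^p$. The result holds with high probability for a Gaussian perturbation of any bounded design matrix, and for all responses simultaneously. The dimension $p$ has to lie between a fixed power of $\log n$ and a fixed root of $n$. The proof rests on a sharp bound for the number of points at which the objective function is nearly minimal.

## 1 Introduction

Linear regression fits responses $y\in\mathbb R^n$ by $X\beta$, where the design matrix $X\in\mathbb R^{n\times p}$ has rows $x_i^T$. Ordinary least squares (OLS) minimizes the sum of all squared residuals $r_i(\beta)=y_i-x_i^T\beta$, so a single wrong response can move the fit arbitrarily far. The LTS estimate of Rousseeuw [15] keeps only the $h$ smallest squares. It minimizes

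$$F(\beta)=\sum_{i=1}^h r_{(i)}^2(\beta).$$

### 1.1 Algorithms

Minimizing $F$ is NP-hard [4], and the heuristics used in practice [7, 16] may stop at a local minimum.

Exact algorithms with polynomial bounds for fixed $p$ enumerate the regions in which $F$ is quadratic. Klouda's Borders Scanning Algorithm [9] does this by solving $2^p\binom n{p+1}$ linear systems. Mount et al. [12] need $O(n^{p+1})$ operations for fixed $p$, and faster methods exist for a regression line [8, 12].

Branch-and-bound methods work either on subsets [1] or on the parameter space [10, 13]. The recent method of Meng, Gómez and Mazumder [11] for penalized LTS explores $O(n^{p+1})$ nodes. Lauer [10] asked what methods of this kind achieve on random data.

A robust estimate is meant for responses which follow no model, so we put randomness into the design only. The same setting is used in [5] to recover a planted vector from a small fraction of corrupted responses. Here nothing is assumed about $y$, and it may be chosen by an adversary who knows $X$.

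**Problem 1.** Given $X$, $y$ and an integer $h$ with $n/2\le h\le n$, find a global minimizer of $F$.

**Assumption 1.** We have $X=\bar X+G$, where $\bar X$ is any matrix with entries in $[-1,1]$ and $G$ has independent standard normal entries. The last column of $X$ may instead consist of ones (an intercept). Moreover,

$$(\log n)^{C_0}\le p\le n^{1/C_0},$$

where $C_0$ is a sufficiently large absolute constant.

Our main result (Theorem 10) is that, with probability tending to one, such a matrix allows Problem 1 to be solved in $p^{O(p)}n^{p/4}$ operations **for every $y$ and $h$**. This is $n^{(1/4+o(1))p}$ when $p=n^{o(1)}$. To our knowledge, no bound $n^{(1-c)p}$ with $c>0$ was known for a random design and arbitrary responses. The theorem says nothing about fixed $p$.

The algorithm is a simple search on successively finer grids, related to those of [10, 13]. The main work is to show that few grid points survive. Therefore we study the objective function first and describe the algorithm afterwards.

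## 2 Objective function

The letters $C,c$ denote positive absolute constants independent of $C_0$, and $n$ is large. "With high probability" means with probability $1-o(1)$, uniformly in $p$ and $\bar X$. Let $L$ be the least power of two with $L\ge\log n$. We take $C_0$ so large that every power of $L$ occurring below is smaller than every positive power of $p$ occurring below. Fixed powers of $n$ are then $2^{o(p)}$.

For a set $S$ of rows put $F_S=\sum_{i\in S}r_i^2$ and $J(S)=\min F_S$. Let $S(\beta)$ be a set of $h$ rows with the smallest absolute residuals at $\beta$, and let $t(\beta)$ be the largest of these absolute residuals. We write $F^*=\min F=\min_{|S|=h}J(S)$.

The Euclidean norm is $|u|$, the maximum norm is $|u|_\infty$, and $\|u\|=\max_i|x_i^Tu|$. A *ball* without an adjective is a closed ball of the norm $\|\cdot\|$.

### 2.1 Design matrix

**Lemma 1.** With high probability:

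- (X1) $|x_i|\le3\sqrt p$ for all $i$;
- (X2) every row has distance at least 1 from the line spanned by any other row;
- (X3) $\det X_T^TX_T\ge n^{-10}$ for every set $T$ of $2p$ rows;
- (X4) if there is no intercept, $|X_Su|\ge c\sqrt n\,|u|$ for all $u$ and all $|S|\ge n/2$.

*Proof.* (X1) is the usual Gaussian tail bound.

A standard normal vector in $\mathbb R^d$ falls into a given Euclidean ball of radius $s\sqrt d$ with probability at most $(2s)^d$. This gives (X2), after projecting orthogonally to the other row and to the intercept coordinate. It also gives (X4), by a union bound over $S$ and a $1/p$-net of the unit sphere.

For (X3), write $(\det X_T^TX_T)^{1/2}$ as the product of the distances of the columns from the spans of the preceding ones, taking the intercept first. Each random distance is conditionally the norm of a shifted standard normal vector of dimension at least $p$. Its moment of order $-p/2$ is thus at most 1. So (X3) fails for a given $T$ with probability at most $n^{-5p/2}$, and there are at most $n^{2p}$ sets $T$. Q.E.D.

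All singular values of $X_T$ are at most $5p$. Hence

$$\|u\|\le3p|u|_\infty,\qquad |Xu|^2\le9np|u|^2,\qquad |u|\le p^{2p}|X_Tu|/\sqrt{2p}.\tag1$$

Without an intercept, also $|u|\le C_1\|u\|$ for an absolute constant $C_1$.

**Lemma 2.** Assume (X1) and (X3).

(a) Let $M$ be a set of rows, $b_i\in\mathbb R$, $w>0$ and $j\ge2p$. Suppose that every point of a set $A$ satisfies $|x_i^T\beta-b_i|\le w$ for at least $j$ rows of $M$. Then $A$ is covered by $(p|M|/j)^{2p}$ balls of radius $w$ centred in $A$.

(b) A Euclidean ball of radius $r$ is covered by $C^p$ balls of radius $Lr$.

*Proof.* (a) Take a maximal subset of $A$ with mutual distances greater than $w$. The cubes of side $w/(3p)$ centred at its points are disjoint. Each cube lies in at least $\binom j{2p}$ of the sets

$$\{\beta:|x_i^T\beta-b_i|\le2w\text{ for }i\in T\},\qquad T\subset M,\ |T|=2p.$$

By (X3), each such set has volume at most $n^5(Cw)^p$. So there are at most $(e|M|/j)^{2p}n^5(Cp)^p$ cubes.

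(b) Round the coordinates of a point independently and without bias to neighbouring multiples of $r/\sqrt p$. By Hoeffding's inequality, the error $u$ has $|x_i^Tu|>Lr$ with probability at most $2e^{-2L^2/9}<1/n$. So some rounding has $\|u\|\le Lr$. All roundings are among the $C^p$ lattice points of the doubled Euclidean ball. Q.E.D.

We also use the standard fact that a subset of a ball of radius $\rho$ is covered by $(3\rho/\rho')^p$ balls of radius $\rho'\le\rho$ centred in that subset.

### 2.2 Global minimum and near-minima

Fix an optimal subset $S^*$ with OLS fit $\beta^*$, and put $t^*=\max_{i\in S^*}|r_i(\beta^*)|$. The next lemma is a quantitative form of Hawkins' exchange condition [7].

**Lemma 3.** Under (X1) and (X2), every $j\notin S^*$ has $|r_j(\beta^*)|\ge t^*\bigl(1+\frac1{20np}\bigr)$.

*Proof.* Evaluate the residuals at $\beta^*$. Take $i\in S^*$ with $|r_i|=t^*$ and let $S'$ be $S^*$ with $j$ in place of $i$. The vector $g=r_jx_j-r_ix_i$ has $|g|\ge t^*$ by (X2), and

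$$F^*\le F_{S'}(\beta^*+v)\le F^*+r_j^2-r_i^2-2v^Tg+9np|v|^2.$$

Put $v=g/(9np)$. Q.E.D.

**Definition 1.** For $\delta>0$ the set of *near-minima* is

$$\mathcal N_\delta=\{\beta\in\delta\mathbb Z^p:\ F(\beta)\le F^*+np^4\delta^2,\ \ t(\beta)\le np^4\delta\}.$$

**Theorem 4.** Let Assumption 1 hold without an intercept. With high probability, $|\mathcal N_\delta|\le p^{Cp}n^{p/4}$ for all $y$, $h$ and $\delta$ simultaneously.

## 3 Number of near-minima

This section proves Theorem 4, so there is no intercept. The plan is as follows. If there are too many near-minima, they are well spread inside some ball in which about $m$ rows can enter or leave the subset. In each of many parallel slices of that ball they produce a near-tie among many affinely independent subsets. Such a tie is exponentially unlikely, and different slices receive fresh noise from $G$. The responses have only $O(m\log n)$ relevant bits, which is too few to arrange all these ties.

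Put $\eta=L^{-10}$, $\zeta=\eta^{40}$ and $\theta=\eta^{50}$.

**Definition 2.** A *scale* is a triple $(\delta,\rho,m)$ in which $1/\delta\le n^2$ is a positive integer, $\rho\in[1/n,p^{-20}]$ is a power of two, and $m\in[p^{30},2n]$ is an integer. For a given scale put

$$K=\lceil mp^{-0.95}\rceil,\qquad k=\lfloor\theta^2K\rfloor\ge mp^{-0.96},\qquad \epsilon=p^{-400}\rho,\qquad \Gamma=p^{-10}\epsilon\sqrt k.$$

A simplex in $\mathbb R^k$ is *large* if its volume is at least $(p\sqrt k)^{-k}$.

Points $\beta_1,\dots,\beta_K\in\delta\mathbb Z^p$ with $|\beta_a|\le1$ are *spread* if some orthogonal projection $\Pi$ satisfies

$$|\Pi(\beta_a-\beta_b)|\ge L^{-3}\rho\quad(a\ne b),\qquad \sum_a(w^T\Pi\beta_a)^2\le K\rho^2p^{-1/5}|w|^2\quad(w\in\mathbb R^p).$$

### 3.1 Subsets determined by spread points

**Lemma 5.** With high probability the following holds for all scales and all spread points $\beta_1,\dots,\beta_K$. Let $M$ be a set of at most $m$ rows, and let $H_i$, $i\in M$, be half-lines with endpoints $b_i$. Suppose that for each $a$ at least $\zeta m$ rows of $M$ satisfy $|x_i^T\beta_a-b_i|\le4\eta\rho$. Then there are a set $I\subset M$ of $k$ rows and $k+1$ indices $a$ for which the vectors $(\mathbf 1[x_i^T\beta_a\in H_i])_{i\in I}$ span a large simplex.

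*Proof.* Fix a smooth compactly supported function $\varphi$ which is nonnegative on $[0,\infty)$, is at least 1 on $[0,1]$, and has vanishing moments of orders $0,\dots,99$. The moments can be arranged on the negative axis. Write $\varphi(u)=\int\hat\varphi(\xi)e^{\mathrm i\xi u}d\xi$. Then $|\hat\varphi(\xi)|\le C|\xi|^{100}$.

*One row.* Fix a scale, spread points with their projection $\Pi$, and a subspace $V\subset\mathbb R^K$ of dimension at most $k$. Let $P_V$ be the orthogonal projection onto $V$, and put

$$e_\xi(x)=\Bigl(\exp\frac{\mathrm i\xi x^T\beta_a}{4\eta\rho}\Bigr)_{a\le K},\qquad \Phi(x)=K^{-1/2}\int|\hat\varphi(\xi)|\,|P_Ve_\xi(x)|\,d\xi.$$

Let $x$ be a random row, and condition on $x-\Pi x$. For $|\xi|\ge\sqrt\eta$, the off-diagonal entries of $\mathbb E\,e_\xi e_\xi^*$ have modulus at most $e^{-L^4/32}\le1/K$. This matrix thus has norm at most 2, and $\mathbb E|P_Ve_\xi|^2\le2\theta^2K$. The frequencies $|\xi|<\sqrt\eta$ contribute at most $C\theta$ to $\Phi$. Therefore $\mathbb E\Phi\le C\theta$.

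As a function of $\Pi x$, $\Phi$ has Lipschitz constant at most $Cp^{-1/10}/\eta$. Call a row *bad* if $\Phi>(C+1)\theta$. By Gaussian concentration, a row is bad with probability at most $\exp(-p^{1/6})$.

*All rows.* Let $s_i=(\mathbf 1[x_i^T\beta_a\in H_i])_{a\le K}$. Given $x_i$, this vector is determined by the direction of $H_i$ and by its number of ones.

Fix a set $I_0$ of fewer than $k$ rows, together with these data for each of them. Let $V$ be spanned by the all-ones vector $\mathbf 1$ and the $s_i$, $i\in I_0$. The other rows are independent of $V$. At least $\theta m$ of them are bad with probability at most

$$(ne^{-p^{1/6}})^{\theta m}\le\exp(-mp^{1/7}).$$

For a given $m$, the scale, the points, $I_0$ and its data can be chosen in at most $e^{CpKL}\le\exp(mp^{1/10})$ ways. So with high probability there are always fewer than $\theta m$ bad rows outside $I_0$.

*Selection.* Choose rows of $M$ one by one so that each $s_i$ has distance at least $\theta\sqrt K$ from the span of $\mathbf 1$ and the preceding vectors. Suppose that the process stops at a set $I_0$ of fewer than $k$ rows.

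Let $i\in M\setminus I_0$ be a row which is not bad, and put $u_a=(x_i^T\beta_a-b_i)/(4\eta\rho)$. Denote the vectors $s_i$ and $\mathbf 1-s_i$ by $s^+$ and $s^-$, in such an order that $s^\pm$ is supported where $\pm u_a\ge0$. Both are within $\theta\sqrt K$ of $V$. The vectors $\phi^\pm=(\varphi(\pm u_a))_a$ satisfy $|\phi^\pm|\le C\sqrt K$ and $|P_V\phi^\pm|\le\sqrt K\,\Phi(x_i)\le C\theta\sqrt K$. Hence

$$\#\{a:|u_a|\le1\}\le\langle s^+,\phi^+\rangle+\langle s^-,\phi^-\rangle\le C\theta K.$$

The number of pairs $(i,a)$ with $|x_i^T\beta_a-b_i|\le4\eta\rho$ is then at most $C\theta Km+(\theta m+k)K<\zeta mK$. This contradicts the hypothesis.

So we obtain $k$ rows. The Gram determinant of their vectors and $\mathbf 1$ is at least $K(\theta^2K)^k\ge k^k$. Since $\binom K{k+1}\le p^{2k}$, the Cauchy–Binet formula gives a minor of order $k+1$ and modulus at least $(\sqrt k/p)^k$. The corresponding simplex has volume at least $(\sqrt k/p)^k/k!$, so it is large. Q.E.D.

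### 3.2 Ties

The next lemma is a many-fold version of the isolation lemmas of smoothed analysis [3]. Its proof imitates the disjointness of subdifferentials which underlies the Monge–Ampère measure. We use the following result [2, 6]: *the convex hull of $\ell\ge2$ points of the Euclidean unit ball of $\mathbb R^k$ has volume at most $(C\sqrt{\log\ell}/k)^k$.*

**Lemma 6.** Let $v_1,\dots,v_\ell\in[0,1]^k$, $g_1,\dots,g_\ell\in\mathbb R$ and $\Delta>0$. Put $\mu(w)=\min_j(g_j+\langle v_j,w\rangle)$. Let $W$ be the set of $w\in\mathbb R^k$ for which some $k+1$ indices with $g_j+\langle v_j,w\rangle\le\mu(w)+\Delta$ give the vertices $v_j$ of a large simplex. Then

$$\operatorname{vol}W\le\bigl(Cp^2\Delta\sqrt{(\log\ell)/k}\bigr)^k.$$

*Proof.* Put $\upsilon=(p\sqrt k)^{-k}$. For $w\in W$ let $\Sigma_w$ be the first such simplex in a fixed order. Its *core* is the copy shrunk by the factor $1/2$ about the centroid.

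Suppose that a point $v$ lies in the cores of both $\Sigma_w$ and $\Sigma_{w'}$. For every vertex $v_j$ of $\Sigma_w$,

$$\mu(w')\le\mu(w)+\Delta+\langle v_j,w'-w\rangle,\qquad \mu(w)\le\mu(w')+\Delta+\langle v,w-w'\rangle.$$

The second inequality is an average over the vertices of $\Sigma_{w'}$. Adding the two, we see that $w-w'$ belongs to $2\Delta$ times the polar of $\Sigma_w-v$.

If $\lambda_j$ are the barycentric coordinates of $v$, this polar has volume $\bigl((k!)^2\operatorname{vol}\Sigma_w\prod_j\lambda_j\bigr)^{-1}$. Here $\lambda_j\ge1/(2k+2)$. So the set of $w'\in W$ whose core contains a given $v$ has volume at most $(C\Delta/k)^k/\upsilon$. By Fubini's theorem,

$$2^{-k}\upsilon\operatorname{vol}W\le\operatorname{vol}\operatorname{conv}\{v_j\}\cdot(C\Delta/k)^k/\upsilon.$$

Finally, the convex hull has volume at most $(C\sqrt{(\log\ell)/k})^k$. Q.E.D.

The LTS objective is not linear in the responses. We remove the nonlinear part by Maurey's empirical method [14].

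**Definition 3.** Fix a scale. An *instance* consists of:

- a set $M$ of at most $m$ rows and an integer $0\le h'\le|M|$;
- a set $\mathcal D$ with at most $n^{3p}$ elements;
- numbers $Q(\beta)$ and $a_i(\beta)\in[-p\rho,p\rho]$ for $\beta\in\mathcal D$ and $i\in M$.

For $z\in\mathbb R^M$ put $d_i=z_i-a_i(\beta)$ and $\bar z_i=\epsilon\lfloor z_i/\epsilon\rfloor$. Let $f_z(\beta)$ be $Q(\beta)$ plus the sum of the $h'$ smallest numbers $d_i^2$. An element $\beta$ is *regular* for $z$ if

1. $|d_i-1|\le4\rho$ for all $i\in M$;
2. $\#\{i:d_i<1-\epsilon\}\le h'\le\#\{i:d_i\le1+\epsilon\}$;
3. $\#\{i:|d_i-1|\le4\epsilon\}\le p^{-20}k$.

The vector $z$ is *tied* if there are a set $I\subset M$ of $k$ rows and $k+1$ regular elements with $f_z(\beta)\le\min_{\mathcal D}f_z+\Gamma$ whose vectors $v(\beta)=(\mathbf 1[\bar z_i-a_i(\beta)<1])_{i\in I}$ span a large simplex.

**Lemma 7.** If the $z_i$ are independent normal variables with standard deviations at least $\rho/p$, then $z$ is tied with probability at most $e^{-k}$.

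*Proof.* Fix $I$, the coordinates of $z$ outside $I$, and $\bar z_I$. Then $w=z_I-\bar z_I$ ranges over the cube $[0,\epsilon)^k$. Let $\mathcal D'$ consist of the elements which are regular for at least one point of this cube. By condition 2, for $\beta\in\mathcal D'$ and every point of the cube,

$$f_z(\beta)=Q(\beta)+\max_{|t-1|\le2\epsilon}\Bigl[\sum_{i\in M}\min(d_i^2,t^2)-(|M|-h')t^2\Bigr].\tag2$$

For $i\in I$ put $\bar d_i=\bar z_i-a_i(\beta)$ and define $R_i=R_i(w_i,\beta,t)$ by

$$\min(d_i^2,t^2)=\min(\bar d_i^2,t^2)+2w_i\mathbf 1[\bar d_i<1]+R_i.$$

Always $|R_i|\le C\epsilon$. If $|\bar d_i-1|>3\epsilon$, then $|R_i|\le C\rho\epsilon$ by condition 1. Condition 3 and $\rho\le p^{-20}$ now give $\sum_IR_i^2\le C\Gamma^2$.

For a given $w$, put each element of $I$ into a set $T$ independently with probability $1/L$. Apply Hoeffding's inequality for all $\beta\in\mathcal D'$ and all $t$ in an $\epsilon/n$-net. This shows that some $T$ with $|T|\le2k/L$ satisfies, for all these $\beta$ and $t$,

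$$\Bigl|\sum_IR_i-L\sum_TR_i\Bigr|\le CL\sqrt{pL}\,\Gamma.$$

The functions $R_i$ are $C$-Lipschitz in $t$ and $w_i$. So passing to all $t$, and rounding the $w_i$, $i\in T$, down to multiples of $\epsilon/n$, costs at most $CL\epsilon\le\Gamma$.

The set $T$ and the rounded numbers take at most $2^kn^{2k/L}\le C^k$ values. By (2), each value determines a function $g$ on $\mathcal D'$ such that

$$|f_z(\beta)-g(\beta)-2\langle v(\beta),w\rangle|\le p\Gamma\qquad(\beta\in\mathcal D').$$

Apply Lemma 6 to $2w$ with $\Delta=3p\Gamma$. The points of the cube which are tied by means of $I$ have volume at most

$$\bigl(Cp^3\Gamma\sqrt{pL/k}\bigr)^k\le(p^{-6}\epsilon)^k.$$

A regular element exists only if all $|z_i-1|\le(p+4)\rho$, so at most $(3p\rho/\epsilon)^k$ cubes matter. The density of $z_I$ is at most $(p/\rho)^k$, and there are at most $\binom mk\le p^k$ sets $I$. The probability is therefore at most $(3p^{-3})^k$. Q.E.D.

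### 3.3 Ties in many slices

Divide the $p$ coordinates, once and for all, into at most $2L^3$ *groups* of size at most $p/L^3$. For a given group write $\beta=(\beta',\beta'')$ and $x_i=(x_i',x_i'')$, where the double prime marks the coordinates of the group. Put $q=\lceil p^{0.97}\rceil$.

**Definition 4.** A *description* consists of:

- a scale, a set $M$ of at most $m$ rows, an integer $0\le h'\le|M|$, and signs $\sigma_i$ for $i\in M$;
- numbers $\tilde y_i$, $i\in M$, and a quadratic polynomial $\tilde Q$ on $\mathbb R^p$, where the numbers and the coefficients are multiples of $n^{-5}$ of modulus at most $n^2$;
- a group, and vectors $\gamma_1,\dots,\gamma_q$ indexed by it with coordinates in $\delta\mathbb Z\cap[-1,1]$, each at Euclidean distance at least $\rho/p$ from the span of the preceding ones.

Its $l$-th instance and $l$-th vector are given by

$$\mathcal D=\{\beta\in\delta\mathbb Z^p:\beta''=\gamma_l,\ |\beta|\le C_1\rho\},\qquad Q=\tilde Q,$$

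$$a_i(\beta)=\sigma_ix_i'^T\beta',\qquad z_i^{(l)}=\sigma_i(\tilde y_i-x_i''^T\gamma_l).$$

**Assertion 8.** With high probability, no description has all its $q$ vectors tied in their respective instances.

*Proof.* Fix a description and condition on the columns outside its group. By (X1) we may suppose that $|x_i'|\le3\sqrt p$, so that $|a_i|\le p\rho$. The $q$ instances are now fixed.

Given $z^{(1)},\dots,z^{(l-1)}$, the coordinates of $z^{(l)}$ are independent and normal. Their standard deviation is the distance of $\gamma_l$ from the span of its predecessors. By Lemma 7, all $q$ vectors are tied with probability at most $e^{-kq}\le\exp(-mp^{0.01})$.

For a given $m$ there are at most $n^{C(m+p^2)}\le e^{2CmL}$ descriptions. Sum over $m$. Q.E.D.

### 3.4 Proof of Theorem 4

Assume the conclusions of Lemmas 1 and 5 and of Assertion 8. The rest of the argument is deterministic.

Fix $y$, $h$ and $\delta$. Split $\mathcal N_\delta$ according to the integer $N\le np^4$ with $N\delta\le t(\beta)<(N+1)\delta$. It suffices to bound one nonempty part $E$. By Lemma 2(a), $E$ is covered by $(2p)^{2p}$ balls of radius $(N+1)\delta$. A ball of radius $\rho$ contains at most $(C\rho/\delta+1)^p$ grid points. This settles the case $N\le p^{16}n^{1/4}$.

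Otherwise rescale $y$ so that $\delta=1/N$. Then $1\le t(\beta)<1+\delta$ on $E$. Put

$$\Delta=np^4\delta^2,\qquad \rho_0=(n\delta^4)^{1/3}.$$

Since $n\delta\ge p^{-4}$, we have

$$(\rho_0/\delta)^4=n\rho_0\ge p^{-6},\qquad \Delta=p^4\rho_0\sqrt{n\rho_0}\ge\frac1{np^4},\qquad p^{-2}\delta\le\rho_0\le p^{-21}.$$

**The extremal ball.** A *test ball* $B$ has its centre $\beta_0$ in $E$, and its radius $\rho$ is a power of two in $[\rho_0,p^{-20}]$. A row is *active* for $B$ if $\bigl||r_i(\beta_0)|-1\bigr|\le2\rho$. Let $m(B)$ be $\lceil n\rho\rceil$ plus the number of active rows. As in the usual construction of a Frostman measure, choose a test ball $B$ which maximizes

$$\frac{|E\cap B|}{(n\rho\,m(B))^{p/8}}.$$

Suppose first that $\rho\le p^{500}\rho_0$. Then $|E\cap B|\le(p^{501}\rho_0/\delta)^p=p^{501p}(n\rho_0)^{p/4}$, so the maximum is at most $p^{501p}$. Every test ball therefore contains at most $p^{501p}(2n^2)^{p/8}$ points of $E$. Since $E$ is covered by $p^{Cp}$ test balls, the theorem follows.

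It remains to exclude $\rho>p^{500}\rho_0$. In this case put $m=m(B)$. The triple $(\delta,\rho,m)$ is a scale, and

$$n\rho\ge p^{494},\qquad \delta\le p^{-498}\rho,\qquad 2\Delta\le2p^{-746}\rho\sqrt m\le\Gamma.\tag3$$

Move the centre of $B$ to the origin by replacing $y$ with $y-X\beta_0$. This preserves the grid. Let $M$ be the set of active rows and $\sigma_i$ the sign of $y_i$. On $B$ we have $|r_i|=\sigma_ir_i\in[1-3\rho,1+3\rho]$ for $i\in M$. Let $\nu$ be the uniform probability measure on $E\cap B$.

Consider a test ball $B'$ centred in $E\cap B$, of radius $s\rho\le\rho/2$. Its active rows belong to $M$, and maximality gives

$$\nu(B')\le\bigl(s\,m(B')/m\bigr)^{p/8}\le s^{p/8}.\tag4$$

Hence every ball of radius $s\rho\ge p^{-500}\rho$ centred in $E\cap B$ has measure at most $(2s)^{p/8}$. By Lemma 2(b),

$$\nu(\text{any Euclidean ball of radius }s\rho)\le(L^2s)^{p/8}\qquad(s\ge1/p).\tag5$$

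**Lemma 9.** Each of the following sets has $\nu$-measure at most $2^{-p}$:

(a) the points within Euclidean distance $L^{-3}\rho$ of a given affine subspace of dimension at most $p^{0.98}$;

(b) the points at which more than $p^{-21}m$ rows of $M$ satisfy $\bigl||r_i|-1\bigr|\le5\epsilon$;

(c) the points at which fewer than $\zeta m$ rows of $M$ satisfy $\bigl||r_i|-1\bigr|\le3\eta\rho$.

*Proof.* (a) Inside $B$, this set is covered by $(CL^3)^{p^{0.98}}$ Euclidean balls of radius $2L^{-3}\rho$. Use (5).

(b) By Lemma 2(a) with $b_i=y_i-\sigma_i$, this set is covered by $p^{44p}$ balls of radius $5\epsilon$. Each has measure at most $(10p^{-400})^{p/8}$.

(c) Cover $E\cap B$ by $(3/\eta)^p$ test balls $B'$ of radius $\eta\rho$ centred in it. A point of the set (c) can lie only in a ball $B'$ with fewer than $\zeta m$ active rows. It suffices to show that such a ball has $\nu(B')\le\eta^{9p/8}$.

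If $n\rho\le\sqrt\zeta\,m$, then $m(B')\le2\sqrt\zeta\,m$, and (4) gives this bound.

Otherwise $B'$ has fewer than $\sqrt\zeta\,n\rho$ active rows. Take $\beta,\beta+u\in E\cap B'$ and put $S=S(\beta)$. The sets $S$ and $S(\beta+u)$ differ only in rows active for $B'$. Exchanging two such rows changes the sum of squares by at most $12\eta\rho\le\rho$. Thus

$$F_S(\beta)\le F^*+\Delta,\qquad F_S(\beta+u)\le F^*+\Delta+\sqrt\zeta\,n\rho^2.$$

Since $F_S\ge F^*$ everywhere,

$$\tfrac12|X_Su|^2=F_S(\beta)+F_S(\beta+u)-2F_S(\beta+u/2)\le2\Delta+\sqrt\zeta\,n\rho^2.$$

By (X4) and (3), $|u|\le C\eta^{10}\rho$. Now (5) gives the required bound. Q.E.D.

Call a point of $E\cap B$ *typical* if it lies in neither of the sets (b) and (c).

**Choice of slices.** For a given group, a *slice* is a set $\{\beta''=\gamma\}$. It is *heavy* if its typical points have measure at least $2^{-p/2}$. Each group has at most $n^{2p/L^3}\le2^{p/4}$ slices which meet $E\cap B$. So the points which lie in a heavy slice of every group have measure at least $1/2$.

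Some group has $q$ heavy slices whose vectors $\gamma_1,\dots,\gamma_q$ satisfy the distance condition of Definition 4. Indeed, otherwise each group would have a subspace of dimension less than $q$ within $\rho/p$ of all its heavy vectors $\gamma$. The direct sum of these subspaces has dimension at most $p^{0.98}$. Half of the measure would lie within $L^{-3}\rho$ of it, contrary to Lemma 9(a).

**Every heavy slice contains $K$ spread typical points.** Let $\nu'\le2^{p/2}\nu$ be the uniform measure on its typical points, and draw $\beta_1,\dots,\beta_K$ independently from $\nu'$. The matrix $\Lambda=\mathbb E\beta_1\beta_1^T$ has trace at most $C\rho^2$. Let $\Pi$ project onto the orthogonal complement of its $\lceil\sqrt p\rceil$ leading eigenvectors.

In the Frobenius norm, $\|\Pi\Lambda\Pi\|_F^2\le C\rho^4/\sqrt p$. Consequently

$$\mathbb E\Bigl\|\sum_a\Pi\beta_a\beta_a^T\Pi\Bigr\|_F^2\le CK^2\rho^4/\sqrt p.$$

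By Markov's inequality, the second condition for being spread holds with probability at least $1/2$. By Lemma 9(a), applied to the subspaces $\beta_a+\ker\Pi$, the first condition fails with probability at most $K^22^{-p/2}<1/2$. So both hold for some choice of the points.

**The contradiction.** Let $P=\{i:|y_i|<1-2\rho\}$, $Q=F_P$ and $h'=h-|P|$. For $\beta\in E\cap B$ we have $P\subset S(\beta)\subset P\cup M$. Define $f(\beta)$ as $Q(\beta)$ plus the sum of the $h'$ smallest $r_i^2(\beta)$, $i\in M$. Then $f\ge F^*$ everywhere, and $f=F\le F^*+\Delta$ on $E\cap B$.

Round the $y_i$, $i\in M$, and the coefficients of $Q$ to multiples of $n^{-5}$. Together with the chosen slices, this gives a description. Consider its $l$-th instance and put $z=z^{(l)}$. On $\mathcal D$ we have $|f_z-f|\le\Delta/2$ and $|d_i-\sigma_ir_i|\le n^{-5}$.

Every typical point of the slice is therefore regular. Condition 1 holds throughout $B$, condition 2 follows from $1\le t(\beta)<1+\delta$ and (3), and condition 3 holds because the point is not in the set (b). By (3), such a point also satisfies $f_z\le\min_{\mathcal D}f_z+\Gamma$.

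On the slice, the inequality $\bar z_i-a_i(\beta)<1$ says that $x_i^T\beta$ lies in a half-line. Its endpoint $b_i$ satisfies

$$|x_i^T\beta-b_i|=|\bar z_i-a_i(\beta)-1|\le\bigl||r_i(\beta)|-1\bigr|+2\epsilon.$$

Typical points are not in the set (c), so Lemma 5 applies to $K$ spread typical points of the slice. It shows that $z^{(l)}$ is tied. This holds for every $l\le q$, which contradicts Assertion 8. Q.E.D.

## 4 GRA – Grid Refinement Algorithm

### 4.1 Description of algorithm

An intercept is allowed again. We count arithmetic operations, comparisons and roundings of real numbers.

**Program 1.** GRA.

1. For each interval of $4p$ cyclically consecutive rows and each $2p$-element subset of it, compute the OLS fit. Let $\mathcal L$ be the list of these fits, and let $t_1=\min_{\mathcal L}t(\beta)$. If $t_1=0$, return a fit attaining it. Otherwise put $\delta=p^{3p}t_1$ and $J_{\min}=\infty$.
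2. Halve $\delta$. Replace $\mathcal L$ by the set of points of $\delta\mathbb Z^p$ within $|\cdot|_\infty$-distance $3\delta$ of $\mathcal L$.
3. For each $\beta\in\mathcal L$ compute $J(S(\beta))$. If it is less than $J_{\min}$, update $J_{\min}$ and put $S_{\min}=S(\beta)$.
4. Delete from $\mathcal L$ all points with $F(\beta)>J_{\min}+np^3\delta^2$ or $t(\beta)>np^3\delta$.
5. If $\mathcal L$ is not empty, go to step 2. Otherwise return the OLS fit for $S_{\min}$.

**Theorem 10.** If $X$ satisfies (X1)–(X3), then GRA returns an exact LTS estimate for every $y$ and $h$ in Problem 1. Under Assumption 1, with high probability $X$ is such that GRA does so in at most $p^{Cp}n^{p/4}$ operations for every $y$ and $h$.

*Proof.* **Step 1.** Since $|S^*|\ge n/2$, some interval contains $2p$ rows of $S^*$. By (1), their OLS fit is within Euclidean distance $p^{2p}t^*$ of $\beta^*$. Hence $t_1\le p^{3p}t^*$. Also $(t^*)^2\le F^*\le nt_1^2$. If $t_1=0$, the returned fit has $F=0$. Otherwise $t^*>0$, and initially

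$$p^{2p}t^*\le\delta\le p^{6p}t^*.$$

**Steps 2–4.** We claim that, as long as $J_{\min}>F^*$, the list contains a point $\beta$ with $|\beta-\beta^*|_\infty\le\delta$. This is true initially, and step 2 preserves it. Such a point satisfies

$$F(\beta)\le F_{S^*}(\beta)\le F^*+np^3\delta^2,$$

so the first test of step 4 does not delete it.

Suppose that the second test deletes it. The residuals at $\beta$ and $\beta^*$ differ by at most $3p\delta$, so $t^*\ge np^3\delta/2$. The gap in Lemma 3 then exceeds $6p\delta$. Therefore $S(\beta)=S^*$, and step 3 has already set $J_{\min}=F^*$. This proves the claim.

**Step 5.** A point surviving step 4 satisfies $(t^*)^2\le F(\beta)\le n(np^3\delta)^2$. So the list is empty after $O(p\log p)$ rounds. By the claim, $J_{\min}=F^*$ at that moment.

**Complexity.** In each round, $J_{\min}\le F^*+np^3\delta^2$ after step 3. All survivors thus have $F\le F^*+2np^3\delta^2$ and $t\le np^3\delta$. Without an intercept they belong to $\mathcal N_\delta$, and Theorem 4 bounds their number.

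With an intercept, Lemma 2(a) and (1) show that the last coordinate of the survivors takes at most $p^{Cp}$ values. Fix one value and subtract it from the responses. The remaining coordinates form near-minima of a problem with $p-1$ columns and no intercept, to which Theorem 4 applies.

The first list has at most $n2^{4p}$ points, and each point produces at most $7^p$ points in step 2. Duplicates are removed by sorting. The remaining work per point is polynomial in $n$. Q.E.D.

### 4.2 Sharpness and the role of the assumptions

The exponent in Theorem 4 cannot be lowered. Moreover, no method which visits all local minima can be as fast as GRA.

**Assertion 11.** Let $X$ satisfy (X1) and (X3), and let $h\le0.9n$. Let the $y_i$ be independent and uniform on $[-1,1]$.

(a) With high probability, $|\mathcal N_\delta|\ge p^{-Cp}n^{p/4}$ for $\delta=n^{-1/4}$.

(b) The expected number of strict local minima of $F$ is at least $p^{-Cp}n^{p/2}$.

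*Proof.* Let $U$ be the cube $|\beta|_\infty\le1/(60p)$. On $U$ we have $\|\beta\|\le0.05$.

(a) Put $n(\beta,s)=\#\{i:|r_i(\beta)|\le s\}$. Then

$$F(\beta)=\int_0^\infty2s\,\bigl(h-n(\beta,s)\bigr)_+\,ds.$$

The mean of $n(\beta,s)$ is always at most $ns$, with equality for $\beta\in U$ and $s\le0.95$. The Vapnik–Chervonenkis inequality applies to these sets of dimension $O(p)$. With high probability, all deviations from the mean are at most $p\sqrt n$. Hence $F\le F^*+2p\sqrt n$ and $t\le1$ on $U$, and all grid points of $U$ are near-minima.

(b) Put $\tau=h/n$ and fix $|S|=h$. Consider the event that the OLS fit of $S$ lies in $U$ and its absolute residuals are at most $\tau$ exactly on $S$. On this event the fit is a strict local minimum, and different sets $S$ give different points.

Decompose $y_S$ into its fit and its residual vector. By Vaaler's theorem [17], a central section of $[-\tau,\tau]^h$ of codimension $p$ has volume at least $(2\tau)^{h-p}$. The event therefore has probability at least

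$$\operatorname{vol}U\,(\det X_S^TX_S)^{1/2}(2\tau)^{-p}\,\tau^h(1-\tau)^{n-h}.$$

By (X3) and Minkowski's determinant inequality, $\det X_S^TX_S\ge\lfloor h/(2p)\rfloor^pn^{-10}$. Sum over $S$ and use $\binom nh\tau^h(1-\tau)^{n-h}\ge1/(n+1)$. Q.E.D.

Theorem 4 needs some assumption on the design. Let $2p$ divide $n$ and $h=n/2$. Let each coordinate vector occur $n/p$ times as a row, with responses $1,\dots,n/p$. Keeping any $n/(2p)$ consecutive responses for each coordinate is optimal, so $F$ has at least $(n/(2p))^p$ global minimizers. Theorem 4 shows that, after a Gaussian perturbation of this design, no choice of responses can produce so many near-minima.

## Conclusion

For a random design of moderately high dimension, the exponent of exact LTS computation drops from $p$ to $p/4$ with no assumption on the responses. The result is asymptotic: $C_0$ and $C$ are large, and we make no claim about practical running times. Outlying rows of the design are not covered. It remains open whether the same exponent holds for fixed $p$, and whether a different algorithm can go below $p/4$.
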